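# Matching the Pinsker oracle when the density of regression errors need not vanish at the ends of its support

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a heteroscedastic regression whose standardized errors lie in a known finite interval and may depend on the predictor. Efromovich (2007) estimated their density as accurately as an oracle that observes them, assuming that the density vanishes at both endpoints and that the nuisance functions are differentiable. This article removes the boundary condition. Suppose that the design density and the scale are bounded away from zero and that the conditional error density has uniformly bounded Sobolev norm of integer order $\alpha\ge2$. For $\alpha=2$, a univariate predictor, and Lipschitz regression and scale functions, a boundary-corrected estimator satisfies a sharper oracle inequality. Nonzero boundary values are then shown to be an advantage. Let the conditional error density be bounded away from zero at both endpoints, and let it and the scale be Lipschitz functions of the first coordinate of a $d$-variate predictor. Then the oracle for smoothness $\alpha$ is matched whenever the regression function is Hölder of a given order $\beta\le1$ with $\beta>d/(2\alpha)$. For $\beta\le d/(2\alpha)$ there are such classes on which no estimator matches it.

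**Keywords and phrases** Blind deconvolution · Boundary correction · Error depending on predictor · Heteroscedasticity · Minimax · Pinsker oracle

## 1 Introduction

Suppose that we observe $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair satisfying

$$Y=m(X)+\sigma(X)\xi,\qquad E(\xi|X)=0,\quad \mathrm{Var}(\xi|X)=1, \tag{1}$$

and wish to estimate the density of the error $\xi$. The regression function $m$, the scale function $\sigma$ and the design density $p$ are unknown, so the errors must be replaced by residuals. A natural benchmark is the mean integrated squared error (MISE) of Pinsker oracle, an adaptive series estimator computed from the errors themselves.

Efromovich (2005, 2007) showed that this benchmark is attainable for errors with a known finite support. His theorem requires $m$, $\sigma$ and $p$ to be differentiable. It also requires the conditional error density to be differentiable in the predictor and to vanish at the endpoints of its support, which excludes uniform and truncated normal errors. Plancade (2009) and Samb (2011) obtained pointwise rates for residual-based estimators in the homoscedastic model. For general errors some smoothness of $m$ is indispensable. If $X$ is $d$-variate and $m$ is Hölder of order $\beta\le1$ with $\beta<d/4$, then even a constant error variance cannot be estimated at the rate $n^{-1/2}$; see Shen et al. (2020) for $d=1$ and Aronow and Lopatto (2026).

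Error densities with a jump at an endpoint are studied in boundary regression, where local extremes estimate the regression function faster than local averages (Hall and Van Keilegom, 2009; Jirak et al., 2014). Drees et al. (2019) proved that the residual and error empirical distribution functions are then $\sqrt n$-equivalent, for iid errors and $\beta>1$. Reiß and Selk (2017) and Reiß and Wahl (2019) estimated functionals of a rough boundary faster than $n^{-1/2}$ when the intensity at the boundary is known. From them we take the idea that observations near the edge measure the error of a pilot estimate. The use of a support boundary to identify unknown measurement noise appears in Kneip et al. (2015).

This article has two aims. The first is to prove a sharper form of the oracle inequality of Efromovich (2007) without the boundary condition and with less smoothness. The second is to find how rough $m$ may be when the boundary values are positive. For error densities with $\alpha$ derivatives the threshold is $d/(2\alpha)$, which tends to zero as $\alpha$ grows. The main device is to read the cumulants of the pilot's error from the Laplace transform of the residuals and then remove that error by deconvolution.

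Section 2 presents the estimators, the assertions and examples. Section 3 states four lemmas, and Sects. 4 and 5 give the proofs.

## 2 Estimation of the error density

We describe the model and the oracle, state the assumptions, construct two estimators and formulate their properties.

### 2.1 Nonparametric regression model

In (1) the predictor takes values in $[0,1]^d$, and $\xi$ takes values in a known interval $[a,a+b]$. Put $\epsilon:=(\xi-a)/b$ and let $\psi(u|x)$, $u\in[0,1]$, be its conditional density given $X=x$. The estimand is the marginal density $f(u):=E\psi(u|X)$.

Primes on $\psi$ denote derivatives in $u$, and $x_1$ is the first coordinate of $x$. We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $|\cdot|$ for the Euclidean norm.

### 2.2 Pinsker oracle

Set $\varphi_j(u):=2^{1/2}\cos(\pi ju)$, $\theta_j:=\int_0^1 f\varphi_j$ and $\bar\theta_j:=n^{-1}\sum_{l=1}^n\varphi_j(\epsilon_l)$. Fix an integer $\alpha\ge2$ and put $\nu:=1/(2\alpha+1)$.

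Divide the positive integers into consecutive blocks $\mathcal B_k$ of lengths $k^2$. Let $K$ be the least integer for which $J:=\sum_{k\le K}k^2\ge n^\nu b_n$, where $b_n:=4+\ln\ln(n+20)$. With $\lambda_k:=k^2/n$ and $t_k:=\ln^{-2}(2+k)<1$, define

$$T_k(v):=\Big(1-\frac{\lambda_k}{|v|^2}\Big)I\big(|v|^2>(1+t_k)\lambda_k\big)\,v .$$

For a sequence $y$, let $y_{(k)}$ be its restriction to $\mathcal B_k$, and set

$$F(u;y):=1+\sum_{k=1}^K\sum_{j\in\mathcal B_k}[T_k(y_{(k)})]_j\,\varphi_j(u).$$

Pinsker oracle and its MISE are

$$\bar f:=F(\cdot\,;\bar\theta),\qquad R_n:=E\|\bar f-f\|^2. \tag{2}$$

For $\alpha=2$ this is exactly the oracle of Efromovich (2007). For larger $\alpha$ only the cutoff changes, in accordance with the assumed minimal smoothness. Minimax properties of such estimators can be found in Efromovich (1985, 1999).

### 2.3 Assumptions

The first assumption is always in force. The other two are alternatives.

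**Assumption A** The design density satisfies $p\ge p_0>0$ on $[0,1]^d$, and $0<\sigma_0\le\sigma(x)\le\sigma_1$. For every $x$, the function $\psi(\cdot|x)$ has $\alpha$ weak derivatives on $(0,1)$ and $\|\psi^{(\alpha)}(\cdot|x)\|^2\le Q$.

Since $\psi(\cdot|x)$ is a density, it follows that $\psi,\dots,\psi^{(\alpha-1)}$ are uniformly bounded. Their values at 0 and 1 are understood as one-sided limits.

**Assumption B** (arbitrary boundary values) Here $d=1$ and $\alpha=2$. For some $\beta\in[1/2,1]$ and all $u,x,x'$,

$$|m(x)-m(x')|+|\sigma(x)-\sigma(x')|\le L|x-x'|^\beta,$$
$$|\psi(u|x)-\psi(u|x')|+|\psi'(u|x)-\psi'(u|x')|\le L|x-x'|^{1-\beta}.$$

For $\beta=1$ the second line follows from Assumption A when $L$ is large, so $\psi$ need not be continuous in $x$.

**Assumption C** (positive boundary values) For all $x$, $\min\{\psi(0|x),\psi(1|x)\}\ge\psi_0>0$. For some $\beta\in(0,1]$ and all $u,x,x'$,

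$$|m(x)-m(x')|\le L|x-x'|^\beta,$$
$$|\sigma(x)-\sigma(x')|+|\psi(u|x)-\psi(u|x')|\le L|x_1-x_1'|.$$

For $d=1$ this allows both heteroscedasticity and errors depending on the predictor. For every $d$ it covers the homoscedastic model with independent errors.

### 2.4 Residuals

We use sample splitting with rotation, as in Schick (1986). Divide the sample into three parts whose sizes differ by at most one. Each part serves once as the *main* subsample, and the other two, in cyclic order, are its first and second *auxiliary* subsamples.

From the auxiliary subsamples we construct functions $\tilde\varphi_j(x,y)$ that imitate $\varphi_j(\epsilon)$. Then

$$\hat\theta_j:=n^{-1}\sum_{l=1}^n\tilde\varphi_j(X_l,Y_l),\qquad \hat f:=F(\cdot\,;\hat\theta), \tag{3}$$

where each observation is inserted into the function constructed without its own part.

Both constructions cut $[0,1]^d$ into $M$ *windows* $W$ of width $1/M$ in the first coordinate. If a required window or cube is empty, or a denominator vanishes, we put $\tilde\varphi_j=0$.

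**First construction.** Let $M:=\lceil n^{1/2}\rceil$ and $\tau:=n^{-2/9}$. Let $\hat m_W$ and $\hat\sigma_W^2$ be the mean and variance of the empirical distribution of the first auxiliary responses in $W$. For $X\in W$ the residual is

$$\hat\epsilon:=\frac{Y-\hat m_W}{b\hat\sigma_W}-\frac ab .$$

We discard residuals near the endpoints and fill the gaps by extrapolation. Extend a function $g$ on $[\tau,1-\tau]$ to a function $\mathcal Eg$ on $[0,1]$ by

$$\mathcal Eg(u):=\begin{cases}2g(u+\tau)-g(u+2\tau),&u<\tau,\\ 2g(u-\tau)-g(u-2\tau),&u>1-\tau.\end{cases}$$

Then $\int_0^1\varphi_j\,\mathcal Eg=\int_\tau^{1-\tau}\varphi_j^*g$, where

$$\begin{aligned}\varphi_j^*(v):={}&\varphi_j(v)I(\tau\le v\le1-\tau)\\&+2\varphi_j(v-\tau)I(\tau\le v<2\tau)-\varphi_j(v-2\tau)I(2\tau\le v<3\tau)\\&+2\varphi_j(v+\tau)I(\tau\le 1-v<2\tau)-\varphi_j(v+2\tau)I(2\tau\le 1-v<3\tau).\end{aligned}$$

We set $\tilde\varphi_j(X,Y):=\varphi_j^*(\hat\epsilon)$.

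**Second construction.** Suppose that $\beta>d/(2\alpha)$, which is equivalent to $\beta/(\beta+d)>\nu$. Put

$$\eta:=\min\Big\{\frac1{50},\frac15\Big(\frac\beta{\beta+d}-\nu\Big)\Big\},\quad q:=\lceil1/\eta\rceil,\quad z:=n^{\nu+2\eta},\quad M:=\lceil n^{1/2-\eta}\rceil .$$

Divide $[0,1]^d$ also into cubes of side $1/\lceil n^{1/(\beta+d)}\rceil$. Using the first auxiliary subsample, let $\hat\ell(x)$ be the smallest response in the cube containing $x$. Let $\hat w_W$ be the range of the responses in one fixed cube that meets $W$. For $X\in W$ the residual is

$$\hat\epsilon:=(Y-\hat\ell(X))/\hat w_W .$$

For $s=1,\dots,q+\alpha$, let $\hat v_s^-$ and $\hat v_s^+$ be the averages of $sz\,e^{-sz\hat\epsilon}$ and $sz\,e^{-sz(1-\hat\epsilon)}$ over the second auxiliary observations in $W$. Solve the two nonsingular Vandermonde systems

$$\sum_{r=1-\alpha}^{q}\gamma_r^\pm s^r=\ln\hat v_s^\pm,\qquad s=1,\dots,q+\alpha. \tag{4}$$

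Let $\hat\gamma_W$ be the vector $\gamma=(\gamma_1^-,\dots,\gamma_q^-,\gamma_1^+)$ with each coordinate truncated to $[-1,1]$. With $i$ the imaginary unit, define

$$\phi_j(v;\gamma):=2^{1/2}\,\mathrm{Re}\exp\Big\{i\omega v-\sum_{r=1}^q\gamma_r^-\Big(\frac{-i\omega}z\Big)^r\Big\},\qquad \omega:=\frac{\pi j}{1+(\gamma_1^-+\gamma_1^+)/z}. \tag{5}$$

We set $\tilde\varphi_j(X,Y):=\phi_j(\hat\epsilon;\hat\gamma_W)$.

System (4) is a form of Richardson extrapolation. Its positive powers of $s$ carry the cumulants of the pilot's error, while the remaining powers absorb the unknown shape of $\psi$ at the endpoint.

### 2.5 Assertions

Below, $C$ and $c$ are generic positive constants. They, and the meaning of "large $n$", depend only on $a,b,d,\alpha,\beta$ and the constants in the assumptions.

**Theorem 1** *Let Assumptions A and B hold and let $\hat f$ use the first construction. Then for all large $n$*

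$$E\|\hat f-\bar f\|^2\le\frac{CR_n}{\ln^2(2+nR_n)}+\frac Cn, \tag{6}$$

$$E\|\hat f-f\|^2\le\Big(1+\frac C{\ln(2+nR_n)}\Big)R_n+\frac Cn. \tag{7}$$

**Theorem 2** *Let Assumptions A and C hold with $\beta>d/(2\alpha)$, and let $\hat f$ use the second construction. Then (6) and (7) hold for all large $n$. Moreover, for every fixed model satisfying these assumptions,*

$$E\|\hat f-f\|^2/R_n\to1 . \tag{8}$$

For the converse, take $a=-3^{1/2}$ and $b=2\cdot3^{1/2}$, and fix $Q>0$ and $\beta\in(0,1]$. Let $\mathcal P(L)$ consist of the models (1) in which:

- $X$ is uniform, $\sigma\equiv1$, and $\xi$ is independent of $X$;
- $|m(x)-m(x')|\le L|x-x'|^\beta$;
- $\|f^{(\alpha)}\|^2\le Q$, and $f=1$ on $[0,1/4]\cup[3/4,1]$.

These models satisfy Assumptions A and C. Put $\mathcal R_n(L):=\inf_{\check f}\sup_{\mathcal P(L)}E\|\check f-f\|^2$, where the infimum is over all estimators based on the pairs $(X_l,Y_l)$.

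**Theorem 3** *For large $n$, $\sup_{\mathcal P(L)}R_n\le C_0n^{-2\alpha/(2\alpha+1)}$ with $C_0$ independent of $L$. On the other hand:*

*(a) If $\beta<d/(2\alpha)$, then for every $L>0$ there is $c>0$ such that $\mathcal R_n(L)\ge n^{c-2\alpha/(2\alpha+1)}$ for all large $n$.*

*(b) If $\beta=d/(2\alpha)$, then $\liminf_n n^{2\alpha/(2\alpha+1)}\mathcal R_n(L)\to\infty$ as $L\to\infty$.*

*Hence, for $\beta\le d/(2\alpha)$ and large $L$, no estimator satisfies (7) uniformly over $\mathcal P(L)$.*

We compare these results with Theorem 1 of Efromovich (2007), whose bound is $(1+C/\ln b_n)R_n+Cb_n^3/n$.

First, the hypotheses of that theorem, with the square integrability of $\psi''$ used in its proof, imply Assumptions A and B with $\beta=1$. In that case we dispense with the boundary condition, with smoothness of $p$, and with smoothness of $\psi$ in $x$.

Second, (7) implies the earlier bound, as one sees by separating the cases $nR_n\ge b_n$ and $nR_n<b_n$. When $nR_n$ grows like a power of $n$, the relative excess falls from $1/\ln\ln\ln n$ to $1/\ln n$. Relation (8) has no additive remainder, so it also covers densities for which $R_n$ is of order $1/n$.

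Third, on any class that satisfies the assumptions of Theorem 1 or 2 with common constants and has $n\sup R_n\to\infty$, (7) gives $\sup E\|\hat f-f\|^2\le(1+o(1))\sup R_n$. Sharp minimax constants of the oracle are therefore inherited.

Finally, our estimators apply the oracle's shrinkage to corrected coefficients, and nothing is claimed for the uncorrected plug-in estimator. The second construction uses $\alpha$ and $\beta$, which may be any lower bounds on the true smoothness with $\beta>d/(2\alpha)$. The exact minimax rate below the threshold is not determined here.

### 2.6 Examples

Uniform errors show why a correction is needed. If $\epsilon$ is uniform and every residual is shifted by $s$, then for odd $j$

$$E\varphi_j(\epsilon+s)=-2^{3/2}\,\frac{\sin(\pi js)}{\pi j}.$$

Thus even a shift of order $n^{-1/2}$ biases every odd coefficient up to $J$ by the order of its standard deviation.

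Next let $f(u)$ be proportional to $\exp\{\cos(2\pi u)\}$, in a homoscedastic model with independent errors and $p\ge p_0$. The coefficients $\theta_j$ decay exponentially, so $R_n=O(n^{-1}\ln n)$ for each $\alpha$ by Lemma 1 below. Given any $d$ and any $\beta\in(0,1]$, choose $\alpha>d/(2\beta)$. Theorem 2 then gives MISE $O(n^{-1}\ln n)$ for every $\beta$-Hölder regression function.

## 3 Several technical results

The first lemma concerns the oracle alone. Put $r_k:=E|T_k(\bar\theta_{(k)})-\theta_{(k)}|^2$, so that $R_n=\sum_{k\le K}r_k+\sum_{j>J}\theta_j^2$.

**Lemma 1** *Under Assumption A, $r_k\le C\lambda_k$ for all $k\le K$. There is $k_1$ such that for $k_1\le k\le K$*

$$P\big(|\bar\theta_{(k)}|^2>2|\theta_{(k)}|^2+(1+t_k/5)\lambda_k\big)\le2k^{-8}, \tag{9}$$

$$c\min(|\theta_{(k)}|^2,\lambda_k)\le r_k\le C\min(|\theta_{(k)}|^2,\lambda_k)+C/(nk^2). \tag{10}$$

*The constants depend only on an upper bound for $f$.*

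Now fix a main subsample. Let $E_*$ denote expectation over a new pair $(X,Y)$ given the auxiliary subsamples, and put $\Delta_j:=E_*\tilde\varphi_j(X,Y)-\theta_j$. In both constructions $|\tilde\varphi_j|\le C$ for $j\le J$ and large $n$, whatever the data.

**Lemma 2** *Under the conditions of Theorem 1, put $c_1:=1/24$. There is an event $\mathcal G$, determined by the auxiliary subsamples, such that $P(\mathcal G^c)\le Cn^{-2}$ and*

$$\max_{j\le J}E_*\big(\tilde\varphi_j(X,Y)-\varphi_j(\epsilon)\big)^2\le Cn^{-2c_1}\quad\text{on }\mathcal G, \tag{11}$$

$$E\,I(\mathcal G)\sum_{j\le J}\big(|\Delta_j|-Cn^{-1/2-c_1}\big)_+^2\le Cn^{-1}. \tag{12}$$

**Lemma 3** *Under the conditions of Theorem 2, the conclusion of Lemma 2 holds with $c_1:=\eta$ and with $Cn^{-1-\eta}$ on the right side of (12).*

The last lemma bounds the information that remains after a random shift of the errors. KL denotes Kullback–Leibler divergence.

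**Lemma 4** *Let $g$ vanish outside $[1/4,3/4]$ and satisfy $\int g=0$, $|g|\le g_0\le1/2$ and $\sup_y|\int_0^yg|\le g_1$. Let $0<\delta<1/8$, and let $s_1,\dots,s_k\in[0,1]$, with $k'$ of them smaller than 1. Denote by $P_g$ the law of $Z=(s_lS+\epsilon_l)_{l\le k}$, where $S$ is uniform on $[-\delta,\delta]$, the $\epsilon_l$ have density $1+g$ on $[0,1]$, and all these variables are independent. Then, with an absolute constant $C$,*

$$\mathrm{KL}(P_g,P_0)\le C\big[k'g_0^2+k(g_1/\delta)^2+k^2g_0^2(\delta+g_0^2)\big].$$

## 4 Proof of Theorems 1–3

The lemmas are used here and proved in Sect. 5.

*Proof of Theorems 1 and 2.* We begin with the coefficients. Given the auxiliary subsamples, the variables $\tilde\varphi_j(X_l,Y_l)-\varphi_j(\epsilon_l)$ of a main subsample are iid and bounded, with mean $\Delta_j$. On $\mathcal G$, (11) and Bernstein's inequality show that their average is within $n^{-1/2-c_1}\ln n$ of $\Delta_j$, except with probability $n^{-3}$.

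The union of all exceptional events, over $j\le J$ and the three rotations, has probability at most $Cn^{-2}$. On that union $\sum_{j\le J}(\hat\theta_j-\bar\theta_j)^2\le CJ$. Define

$$d_k^2:=\sum_{j\in\mathcal B_k}\big(|\hat\theta_j-\bar\theta_j|-n^{-1/2-c_1/2}\big)_+^2,\qquad \rho_n:=n\sum_{k\le K}Ed_k^2 .$$

Lemmas 2 and 3 now give

$$\rho_n\le C\ \text{ in Theorem 1},\qquad \rho_n\le Cn^{-\eta}\ \text{ in Theorem 2}. \tag{13}$$

Next consider one block. Omit the index $k$ from $T,t,\lambda$, and write $\hat v=\hat\theta_{(k)}$, $\bar v=\bar\theta_{(k)}$. Since $t\ge c\ln^{-2}n$, for large $n$

$$|\hat v-\bar v|\le d_k+t\lambda^{1/2}/20 .$$

The map $v\mapsto(1-(1+t)\lambda/|v|^2)_+v$ is Lipschitz with constant 2, and it differs from $T$ by at most $t\lambda^{1/2}$. Hence $|T(\hat v)-T(\bar v)|\le2d_k+3t\lambda^{1/2}$.

If $d_k>t\lambda^{1/2}/10$, this bound is at most $32d_k$. If $d_k\le t\lambda^{1/2}/10$ and $|\bar v|\le(1+t/5)\lambda^{1/2}$, then both vectors have norm at most $(1+0.35t)\lambda^{1/2}\le((1+t)\lambda)^{1/2}$, and $T$ sends both to zero. Therefore

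$$|T(\hat v)-T(\bar v)|^2\le Cd_k^2+Ct^2\lambda\,I\big(|\bar v|^2>(1+2t/5)\lambda\big). \tag{14}$$

Let $k>k_0\ge k_1$. If $|\theta_{(k)}|^2\le t\lambda/10$, the event in (14) has probability at most $2k^{-8}$ by (9). Otherwise $t^2\lambda\le Ctr_k$ by (10). Summation gives

$$\sum_{k_0<k\le K}E|T_k(\hat\theta_{(k)})-T_k(\bar\theta_{(k)})|^2\le C\Big[\frac{\rho_n}n+t_{k_0}R_n+\frac1{nk_0}\Big]. \tag{15}$$

By (14), the blocks with $k\le k_0$ contribute at most $C(\rho_n+k_0^3)/n$.

Put $y:=nR_n$ and choose $k_0:=k_1+\lceil y^{1/4}\rceil$. Then $t_{k_0}\le C\ln^{-2}(2+y)$ and $k_0^3\le C+Cy\ln^{-2}(2+y)$. Parseval's identity and (13) yield (6). The triangle inequality gives

$$\big|(E\|\hat f-f\|^2)^{1/2}-R_n^{1/2}\big|\le(E\|\hat f-\bar f\|^2)^{1/2}. \tag{16}$$

Together with (6) and $y^{1/2}\le C+Cy/\ln(2+y)$, this proves (7).

It remains to prove (8). Fix the model and a block. By (13), $n^{1/2}(\hat v-\bar v)\to0$ in probability. Also $n^{1/2}(\bar v-\theta_{(k)})$ has a normal limit. The limit is nonsingular, because a nonconstant cosine polynomial is not constant on any set of positive measure.

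If $\theta_{(k)}\ne0$, then $T(v)-v=O_P(1/n)$ for both $v=\hat v$ and $v=\bar v$. If $\theta_{(k)}=0$, we use the fact that $n^{1/2}T(v)$ is a fixed function of $n^{1/2}v$, continuous off a sphere. In either case $n|T(\hat v)-T(\bar v)|^2\to0$ in probability. By (13) and (14) these variables are uniformly integrable, so their expectations tend to zero.

The same two cases show that $n^{1/2}(T_1(\bar\theta_1)-\theta_1)$ has a limit law that is not concentrated at zero. Fatou's lemma gives $\liminf nR_n>0$. Divide (15) by $R_n$, let $n\to\infty$ and then let $k_0\to\infty$. We obtain $E\|\hat f-\bar f\|^2=o(R_n)$, and (16) proves (8). □

*Proof of Theorem 3.* In this proof $C$ and $c$ do not depend on $L$ or on the number $\mu$ introduced below.

On $\mathcal P(L)$, integration by parts gives $\sum_j(\pi j)^{2\alpha}\theta_j^2\le Q$. Bound $r_k$ by $C\lambda_k$ for the blocks that meet $[1,n^\nu]$, and use (10) for the others. This gives $R_n\le C_0n^{-2\alpha\nu}$.

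For the lower bounds, take $\mu\in(0,1/4]$ and define

$$N:=\lceil(\mu n)^\nu\rceil,\quad \delta:=\mu^{-1/2}/N,\quad h_0:=(2b\delta/L)^{1/\beta},\quad h:=1/\lfloor\mu/h_0\rfloor .$$

We shall need, as $n\to\infty$,

$$N\to\infty,\qquad \delta/\mu\to0,\qquad h_0/\mu\to0,\qquad nh^d\delta\le\mu . \tag{17}$$

We have $\delta\le\mu^{-1}n^{-\nu}$. Once $h_0\le\mu$ we also have $h_0/\mu\le h\le2h_0/\mu$, and then

$$nh^d\delta\le CL^{-d/\beta}\mu^{-(1+d+d/\beta)}n^{-\nu(d/\beta-2\alpha)}.$$

So in case (a), (17) holds with $\mu=n^{-c_2}$ for a small $c_2>0$. In case (b) it holds for any fixed $\mu$ once $L$ is large enough.

Choose a nonzero infinitely differentiable function $G$ supported in $(0,1)$, with $|G|\le1$, that is orthogonal to $1,u,u^2$. Consider the densities $1+g$, where

$$g(u)=c_0N^{-\alpha}\sum_j e_jG(Nu-j),\qquad e_j\in\{0,1\},$$

and the sum is over those $j$ with $[j/N,(j+1)/N]\subset[1/4,3/4]$. They have the mean and variance of the uniform law, and they are admissible in $\mathcal P(L)$ for small $c_0$. By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), we can select $g=0$ and at least $e^{cN}$ further functions $g$ with mutual squared distances at least $cc_0^2N^{-2\alpha}$.

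Divide $[0,1]^d$ into cubes $\mathcal C$ of side $h$. Draw independent $S_{\mathcal C}$, uniform on $[-\delta,\delta]$, and set

$$m(x):=bS_{\mathcal C}\min\{1,\mathrm{dist}(x,\partial\mathcal C)/h_0\},\qquad x\in\mathcal C .$$

Priors of this trapezoidal form are used by Shen et al. (2020). Every realization satisfies

$$|m(x)-m(x')|\le2b\delta\min(1,|x-x'|/h_0)\le L|x-x'|^\beta .$$

Let $\mathbf P_g$ be the law of the sample, averaged over this prior. Given the design, the cubes are independent, and in each cube the variables $(Y_l-a)/b$ are as in Lemma 4 with $g_0=c_0N^{-\alpha}$ and $g_1=g_0/N$. Summing over cubes, we have

$$\sum k=n,\qquad E\sum k'\le2dnh_0/h,\qquad E\sum k^2\le n+n^2h^d .$$

Since $g_0^2\le\delta$, Lemma 4 and (17) give

$$\mathrm{KL}(\mathbf P_g,\mathbf P_0)\le Cc_0^2nN^{-2\alpha}\Big[\frac{h_0}h+\frac1{(N\delta)^2}+\delta(1+nh^d)\Big]\le Cc_0^2\mu nN^{-2\alpha}\le Cc_0^2N .$$

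Fix $c_0$ so small that this is at most one tenth of the logarithm of the number of nonzero alternatives. Fano's bound (Tsybakov, 2009, Theorem 2.5) then says that, under one of the laws $\mathbf P_g$, any estimator has MISE at least a constant times the least squared distance between the densities. A maximal risk dominates an average risk, so

$$\mathcal R_n(L)\ge cN^{-2\alpha}\ge c\mu^{-2\alpha\nu}n^{-2\alpha\nu}.$$

The two choices of $\mu$ prove (a) and (b). A uniform inequality (7) would imply $\mathcal R_n(L)\le(C_0+o(1))n^{-2\alpha\nu}$, and this proves the last assertion. □

## 5 Proof of Lemmas 1–4

*Proof of Lemma 1.* Write $\theta=\theta_{(k)}$ and $e=\bar\theta_{(k)}-\theta$, and omit the index of $T,t,\lambda$. Bessel's inequality and the boundedness of $f$ and of the basis give

$$nE|e|^2=\sum_{j\in\mathcal B_k}(1+2^{-1/2}\theta_{2j}-\theta_j^2)=k^2+O(k),\qquad E|e|^4\le C\lambda^2 .$$

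Also $nE(v\cdot e)^2\le C$ for every unit vector $v$. Since $|T(v)-v|^2\le2\lambda$ for all $v$, we obtain

$$E|T(\theta+e)-\theta|^4\le C\lambda^2, \tag{18}$$

and so $r_k\le C\lambda$.

We use the following inequality of Bousquet (2002). Let $Z=\sup_g\sum_{l\le n}g(\epsilon_l)$ over a countable class of centered functions with $|g|\le U$ and variance at most $V$. Then

$$P\big(Z>EZ+[2y(nV+2U\,EZ)]^{1/2}+Uy/3\big)\le e^{-y}.$$

Apply it to $Z=n|e|$ with $U=Ck$, $V=C$ and $y=8\ln k$. As $k^2\le J\le Cn^{1/2}$, we get $n^{1/2}|e|\le k+C(\ln k)^{1/2}$ except with probability $k^{-8}$. Bernstein's inequality likewise gives $n^{1/2}\theta\cdot e\le C|\theta|(\ln k)^{1/2}$ except with probability $k^{-8}$. When both hold,

$$|\theta+e|^2\le2|\theta|^2+\lambda\big(1+C(\ln k)^{1/2}/k\big).$$

This proves (9) for large $k$.

Outside the event in (9), $T(\theta+e)\ne0$ implies $|T(\theta+e)|^2\le|\theta+e|^2-\lambda\le(5/2)|\theta|^2$. By (18), the event itself contributes at most $C\lambda k^{-4}$ to $r_k$. This proves the upper bound in (10).

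For the lower bound, let $\theta\ne0$ and let $e_\perp$ be the component of $e$ orthogonal to $\theta$. For large $k$ we have $E|e_\perp|^2\ge\lambda/2$. By the Paley–Zygmund and Markov inequalities, the event $\{|e_\perp|^2\ge\lambda/4,\ |e|^2\le C\lambda\}$ has probability at least $c$. The vector $T(\theta+e)$ is a multiple of $\theta+e$, so on this event

$$|T(\theta+e)-\theta|^2\ge\frac{|\theta|^2|e_\perp|^2}{|\theta+e|^2}\ge c\min(|\theta|^2,\lambda).\qquad\square$$

The next two proofs share some notation. Put $p_W:=P(X\in W)\ge p_0/M$, and let $E_W$ be $E_*$ conditioned on $X\in W$. Let $N_W$ be the number of observations in $W$ from the first auxiliary subsample in Lemma 2, and from the second in Lemma 3. By Chernoff's bound, except with probability $n^{-2}$,

$$N_W\ge np_W/4\ \text{ for all }W,\quad\text{whence}\quad \sum_W\frac{p_W}{N_W}\le\frac{4M}n,\quad \sum_W\frac{p_W^2}{N_W}\le\frac4n . \tag{19}$$

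We include (19) in $\mathcal G$ and condition on the windows to which these observations belong. Different windows are then independent, and within a window the observations are iid.

*Proof of Lemma 2.* Define

$$m_W:=E_Wm(X),\quad\sigma_W:=E_W\sigma(X),\quad e_1(x):=m(x)-m_W,\quad e_2(x):=\sigma(x)-\sigma_W .$$

On $W$, the functions $e_1$ and $e_2$ have mean zero and are $O(M^{-\beta})=O(n^{-1/4})$. Hence $s_W^2:=\mathrm{Var}(Y|X\in W)=\sigma_W^2+O(n^{-1/2})$.

Put $U_W:=\hat m_W-m_W$ and $V_W:=\hat\sigma_W^2-s_W^2$. Since $Y-m_W$ is bounded on $W$,

$$EU_W=0,\qquad |EV_W|\le C/N_W,\qquad E(U_W^4+V_W^4)\le C/N_W^2 . \tag{20}$$

By Hoeffding's inequality, $|U_W|+|V_W|\le\delta:=n^{-1/4}\ln n$ for all $W$, except with probability $n^{-2}$. Adding this requirement completes the definition of $\mathcal G$.

For $X=x\in W$ we have $\hat\epsilon=A+B\epsilon$, where

$$B=\frac{\sigma(x)}{\hat\sigma_W},\qquad A=\frac{m(x)-\hat m_W}{b\hat\sigma_W}+\frac ab(B-1).$$

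Let $\Lambda_W:=U_W^2+V_W^2+n^{-1/2}$. Expanding $1/\hat\sigma_W$ on $\mathcal G$ gives

$$B-1=\frac{e_2(x)}{\sigma_W}-\frac{V_W}{2\sigma_W^2}+O(\Lambda_W),\qquad A=\frac{e_1(x)-U_W}{b\sigma_W}+\frac ab(B-1)+O(\Lambda_W). \tag{21}$$

In particular $A^2+(B-1)^2\le C\Lambda_W$ and $|\hat\epsilon-\epsilon|\le C\delta=o(\tau)$.

If $\epsilon\in[4\tau,1-4\tau]$, then $\varphi_j^*(\hat\epsilon)=\varphi_j(\hat\epsilon)$. So the left side of (11) is at most $C(J^2\delta^2+\tau)\le Cn^{-1/12}$, as required.

Let $g$ be the density of $\hat\epsilon$ given the auxiliary data, and let $\|\cdot\|_\tau$ be the norm of $L_2[\tau,1-\tau]$. For $v\in[\tau,1-\tau]$, the argument $(v-A)/B$ stays in $(0,1)$ as $(A,B)$ moves along the segment to $(0,1)$. Taylor's formula with integral remainder and Assumption A give

$$B^{-1}\psi\Big(\frac{v-A}B\Big|x\Big)=\psi(v|x)-A\psi'(v|x)-(B-1)[\psi(v|x)+v\psi'(v|x)]+\mathrm{rem}_x(v),$$

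with $\|\mathrm{rem}_x\|_\tau\le C\Lambda_W$.

Insert (21) and average over $x$. The terms containing $e_1$ or $e_2$ are $O(M^{-\beta}M^{-(1-\beta)})=O(n^{-1/2})$, by their zero means and Assumption B. Thus on $\mathcal G$

$$\|g-f\|_\tau\le\Big\|\sum_Wp_W(U_Wg_{1W}+V_Wg_{2W})\Big\|_\tau+C\sum_Wp_W\Lambda_W ,$$

where $g_{1W}$ and $g_{2W}$ are nonrandom, uniformly bounded functions.

We bound the second moment of the right side without the restriction on $U_W,V_W$. At each point the first sum has mean $O(M/n)$ and variance $O(1/n)$, by (19), (20) and independence. Also $E\Lambda_W^2\le C/n$. Hence $E\,I(\mathcal G)\|g-f\|_\tau^2\le C/n$.

Finally,

$$\Delta_j=\int_0^1\varphi_j\,\mathcal E(g-f)+\int_0^1\varphi_j(\mathcal Ef-f).$$

By Bessel's inequality, the squares of the first terms sum to at most $C\|g-f\|_\tau^2$. The function $\mathcal Ef-f$ vanishes off two intervals of length $\tau$. On them it is a second difference of $f$, bounded by $C\tau^{3/2}\|f''\|$. So the second term is $O(\tau^{5/2})=O(n^{-1/2-1/18})$, and (12) follows. □

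*Proof of Lemma 3.* Put $\delta:=n^{-\nu-4\eta}$ and $H:=1/M$. For large $n$ we have $J\le n^{\nu+\eta}$. Since $\nu\le1/5$ and $\eta\le1/50$, it follows that

$$J/z\le n^{-\eta},\qquad z\delta=n^{-2\eta},\qquad (z\delta)^{q+1}\le n^{-2},\qquad H\le\delta,$$

$$J\delta H+J^2H^2+H/z+z^{-\alpha-1/2}+M/n\le Cn^{-1/2-\eta}. \tag{22}$$

*Step 1: the pilot.* Let $h$ be the side of the cubes. The choice of $\eta$ gives $h^\beta\le\delta$ and $nh^d\delta\ge cn^\eta$. Since $\psi'$ is bounded, $\psi\ge\psi_0/2$ within distance $\delta$ of the endpoints. Hence, except with probability $n^{-2}$, every cube contains a first auxiliary observation with $\epsilon\le\delta$ and one with $\epsilon\ge1-\delta$. This event and (19) define $\mathcal G$. From now on we also condition on the first auxiliary subsample.

Recall that $Y=\ell(X)+b\sigma(X)\epsilon$, where $\ell:=m+a\sigma$ is $\beta$-Hölder. So on a window $W$

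$$\hat\epsilon=A+B\epsilon,\qquad A:=\frac{\ell(X)-\hat\ell(X)}{\hat w_W},\qquad B:=\frac{b\sigma(X)}{\hat w_W},$$

and, with $\bar B:=E_WB$,

$$|A|+|B-1|\le C\delta,\qquad |B-\bar B|\le CH .$$

For every $\gamma\in[-1,1]^{q+1}$, definition (5) now gives $|\phi_j(\hat\epsilon;\gamma)-\varphi_j(\epsilon)|\le Cj/z$. This proves (11).

Let $\kappa_r$ be the cumulants of $A$ under $E_W$. The function $\ln E_We^{\zeta A}$ is analytic and bounded on the complex disc $|\zeta|\le c/\delta$. Hence $|\kappa_r|\le C\delta^r$ for $r\le q$, and for $|\zeta|\le Cz$

$$\ln E_We^{\zeta A}=\sum_{r=1}^q\kappa_r\zeta^r/r!+O(n^{-2}). \tag{23}$$

Define the ideal vector $\gamma^\circ$ by

$$\gamma_r^{\circ-}:=\kappa_r(-z)^r/r!,\qquad \gamma_1^{\circ+}:=-zE_W(1-A-B).$$

Its coordinates are $O(z\delta)$. Put $G(\gamma)=G_{jW}(\gamma):=E_W\phi_j(\hat\epsilon;\gamma)$.

*Step 2: the ideal correction.* We show that

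$$|G(\gamma^\circ)-E_W\varphi_j(\epsilon)|\le Cn^{-1/2-\eta}. \tag{24}$$

At $\gamma^\circ$ the frequency in (5) is $\omega=\pi j/\bar B$. Let $\chi(t|x):=\int_0^1e^{itu}\psi(u|x)\,du$. Integration by parts shows that $\chi$ and its first two derivatives in $t$ are $O(1/t)$ for $t\ge1$. By Assumption C, for fixed $t$ each of them varies by $O(H)$ over $x\in W$.

It follows that $\chi(\omega B|X)$ varies by $O(H)$ over $W$. As $|e^{i\omega A}-1|\le CJ\delta$, bounding the covariance gives

$$E_We^{i\omega\hat\epsilon}=E_W\big[e^{i\omega A}\chi(\omega B|X)\big]=E_We^{i\omega A}\cdot E_W\chi(\omega B|X)+O(J\delta H).$$

Write $\omega B=\pi j+\omega(B-\bar B)$ and expand $\chi$ at $\pi j$. The linear term has expectation $O(JH^2)$ because $E_W(B-\bar B)=0$. Hence

$$E_W\chi(\omega B|X)=E_We^{i\pi j\epsilon}+O(J^2H^2).$$

By (23), the sum in the exponent of (5) equals $\ln E_We^{i\omega A}+O(n^{-2})$ at $\gamma^\circ$. These relations and (22) prove (24).

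*Step 3: sensitivity to $\gamma$.* We claim that

$$\text{all partial derivatives of }G\text{ of orders 1 and 2 are }O(1/z)\text{ on }[-1,1]^{q+1}. \tag{25}$$

Given $X$, the residual has a density supported in $[-1,2]$ whose total variation on the line is at most $C$. Therefore $\Phi(t):=E_We^{it\hat\epsilon}$ and its first two derivatives are $O(1/t)$ for $t\ge1$.

We have $G=2^{1/2}\mathrm{Re}[\Phi(\omega)e^{-\Pi}]$, where $\Pi$ is the sum in the exponent of (5) and $\omega$ is of order $j$. The function $\Pi$ is bounded, and the first and second derivatives of $\omega$ and $\Pi$ in $\gamma$ are $O(j/z)$. As $j/z\le1$, each derivative in (25) is $O(j^{-1}\cdot j/z)$. This proves the claim.

*Step 4: system (4) with exact data.* Let $v_s^\pm$ be the conditional expectations of $\hat v_s^\pm$. Then

$$v_s^-=E_W\big[e^{-szA}\Psi_s(X)\big],\qquad \Psi_s(X):=sz\int_0^1e^{-szBu}\psi(u|X)\,du .$$

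The function $\Psi_s$ varies by $O(H)$ over $W$, because $\psi$ and $B$ do so and its derivative in $B$ is bounded. Thus

$$v_s^-=E_We^{-szA}\cdot E_W\Psi_s(X)+O(H).$$

By Assumption A and the Cauchy–Schwarz inequality, $\psi(u|x)$ differs from its Taylor polynomial of degree $\alpha-1$ at zero by $O(u^{\alpha-1/2})$. Consequently

$$E_W\Psi_s(X)=\sum_{r=0}^{\alpha-1}a_r(sz)^{-r}+O(z^{1/2-\alpha}),\qquad a_r:=E_W\big[\psi^{(r)}(0|X)B^{-r-1}\big].$$

Here $|a_r|\le C$ and $a_0\ge\psi_0/2$. The logarithm therefore has an expansion of the same form, with coefficients $a_r'$ that do not depend on $s$. Combining it with (23), we get

$$\ln v_s^-=\sum_{r=1}^q\gamma_r^{\circ-}s^r+\sum_{r=0}^{\alpha-1}a_r'z^{-r}s^{-r}+O(H+z^{1/2-\alpha}).$$

The same argument applies to $v_s^+$, since $1-\hat\epsilon=(1-A-B)+B(1-\epsilon)$. In particular $c\le v_s^\pm\le C$.

Let $v$ be the vector of all $v_s^\pm$, and let $\Gamma$ be the map that sends $\hat v$ to $\hat\gamma_W$. The matrix of (4) does not depend on $n$, so $|\Gamma(v)-\gamma^\circ|\le C(H+z^{1/2-\alpha})$. By (22), (24) and (25),

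$$|G(\Gamma(v))-E_W\varphi_j(\epsilon)|\le Cn^{-1/2-\eta}. \tag{26}$$

*Step 5: sampling error.* Since $z|A|\le C$ and $\psi$ is bounded, $E_W(sz\,e^{-sz\hat\epsilon})^2\le Cz$. The same bound holds at the upper endpoint. Therefore $E|\hat v-v|^2\le Cz/N_W$.

As $\Gamma(v)=o(1)$, there is a ball of fixed radius about $v$ on which no truncation occurs and $\Gamma$ has bounded first and second derivatives. Put $\tilde G:=G\circ\Gamma$. By (25), on this ball

$$|\tilde G(\hat v)-\tilde G(v)|\le\frac Cz|\hat v-v|,\qquad |\tilde G(\hat v)-\tilde G(v)-\nabla\tilde G(v)\cdot(\hat v-v)|\le\frac Cz|\hat v-v|^2 .$$

Both bounds also hold outside the ball, because truncation and (25) always give $|\tilde G(\hat v)-\tilde G(v)|\le C/z$. Taking expectations and using $E\hat v=v$, we find

$$|EG(\hat\gamma_W)-G(\Gamma(v))|\le\frac C{N_W},\qquad \mathrm{Var}\,G(\hat\gamma_W)\le\frac C{zN_W}.$$

Now $\Delta_j=\sum_Wp_W[G_{jW}(\hat\gamma_W)-E_W\varphi_j(\epsilon)]$ is a sum of conditionally independent terms. By (19), (22) and (26), its conditional mean is $O(n^{-1/2-\eta})$ and its conditional variance is $O(1/(zn))$. The left side of (12) is therefore at most $CJ/(zn)\le Cn^{-1-\eta}$. □

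*Proof of Lemma 4.* By data processing, $\mathrm{KL}(P_g,P_0)\le kg_0^2$. This suffices if $kg_0^2>1$, so assume $kg_0^2\le1$.

Let $E_0$ be expectation over $(S,\epsilon_1,\dots,\epsilon_k)$ when $g=0$. The likelihood ratio of $Z$ is

$$E_0\Big[\prod_l(1+g(\epsilon_l))\,\Big|\,Z\Big]=1+E_0[D_1+D_2+D_3\,|\,Z].$$

Here $D_1$ is the sum of $g(\epsilon_l)$ over $s_l<1$, $D_2$ is the sum over $s_l=1$, and $D_3$ collects the products of two or more factors. KL is bounded by the chi-squared divergence, so it suffices to bound the second moments of the three conditional expectations. By orthogonality,

$$E_0D_1^2\le k'g_0^2,\qquad E_0D_3^2\le(1+g_0^2)^k-1-kg_0^2\le k^2g_0^4 .$$

Let $\mathcal A$ be the event that all $Z_l$ lie in $[\delta,1-\delta]$. On $\mathcal A$ the likelihood under $g=0$ is constant in $S$, so the posterior of $S$ equals its prior. Hence on $\mathcal A$

$$E_0[D_2|Z]=\sum_{l:\,s_l=1}\tilde g(Z_l),\qquad \tilde g(y):=\frac1{2\delta}\int_{y-\delta}^{y+\delta}g .$$

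The function $\tilde g$ is bounded by $g_1/\delta$, is supported in $[\delta,1-\delta]$, and integrates to zero. Given $S$, the terms of this sum are thus independent and centered, and its second moment is at most $k(g_1/\delta)^2$.

Outside $\mathcal A$, some $\epsilon_l$ lies within $2\delta$ of an endpoint, where $g$ vanishes. Jensen's inequality and independence give

$$E_0\big[I(\mathcal A^c)(E_0[D_2|Z])^2\big]\le\sum_lE_0\big[D_2^2\,I(\epsilon_l\notin[2\delta,1-2\delta])\big]\le4\delta k^2g_0^2 .$$

Adding the four bounds completes the proof. □

## References

Aronow, P. M., & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, *334*, 495–500.

Drees, H., Neumeyer, N., & Selk, L. (2019). Estimation and hypotheses testing in boundary regression models. *Bernoulli*, *25*, 424–463.

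Efromovich, S. (1985). Nonparametric estimation of a density with unknown smoothness. *Theory of Probability and its Applications*, *30*, 557–568.

Efromovich, S. (1999). *Nonparametric curve estimation: methods, theory and applications*. New York: Springer.

Efromovich, S. (2005). Estimation of the density of regression errors. *The Annals of Statistics*, *33*, 2194–2227.

Efromovich, S. (2007). Optimal nonparametric estimation of the density of regression errors with finite support. *Annals of the Institute of Statistical Mathematics*, *59*, 617–654.

Hall, P., & Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, *15*, 614–633.

Jirak, M., Meister, A., & Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics*, *42*, 1970–2002.

Kneip, A., Simar, L., & Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. *Journal of Econometrics*, *184*, 379–393.

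Plancade, S. (2009). Estimation of the density of regression errors by pointwise model selection. *Mathematical Methods of Statistics*, *18*, 341–374.

Reiß, M., & Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, *23*, 1022–1055.

Reiß, M., & Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. *Bernoulli*, *25*, 2597–2619.

Samb, R. (2011). Nonparametric estimation of the density of regression errors. *Comptes Rendus Mathématique*, *349*, 1281–1285.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *The Annals of Statistics*, *14*, 1139–1151.

Shen, Y., Gao, C., Witten, D., & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, *48*, 3589–3618.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. New York: Springer.
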